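# A KADEC THEOREM FOR $k$-SET CONTRACTIONS AND $(0,k)$-EPI MAPPINGS BETWEEN SEPARABLE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that between any two separable infinite-dimensional real Banach spaces there is a homogeneous, norm-preserving homeomorphism which changes the Kuratowski measure of noncompactness of every bounded set by at most an absolute factor. The factor cannot be $1$, and the statement fails for some nonseparable spaces of equal density. We also prove that a $k$-set contraction from a separable closed subset of a metric space into a Banach space extends to the whole metric space with the same $k$, and we give a selection theorem for $k$-set contractions on separable spaces. For small $k$ we apply these results to $(0,k)$-epi mappings between different spaces and to variational inequalities on unbounded sets.

*2020 Mathematics Subject Classification.* 47H08, 46B80, 54C20, 54C65, 47J20.

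*Key words and phrases.* Measure of noncompactness, $k$-set contractions, Kadec theorem, extensions, selections, $(0,k)$-epi mappings.

## 1. Introduction

Many existence theorems of nonlinear analysis replace compactness by an inequality $\alpha(T(A))\le k\alpha(A)$, where $\alpha$ is the Kuratowski measure of noncompactness. Continuous mappings with this property are called *$k$-set contractions* (see [2], [3]); we allow any $k\ge0$. The $(0,k)$-epi mappings of Tarafdar and Thompson [21], a quantitative form of the $0$-epi mappings of [13], provide a homotopy method for such perturbations (see also [5]). With this method Isac and Cojocaru [15] showed that a variational inequality given by a $k$-set field, $k<1$, on an unbounded closed convex subset $\Omega$ of a Hilbert space has a solution or an exceptional family of elements. They proposed that the method be developed further.

Their argument has two ingredients. The identity serves as a reference $(0,k)$-epi mapping, and the metric projection is a $1$-set contraction onto $\Omega$. A main attraction of $(0,k)$-epi mappings is that they may act between different Banach spaces, but then there is no identity, and usually no linear isomorphism. Moreover, outside Hilbert spaces even a closed subspace need not be a Lipschitz retract [7]. Both difficulties lead to one question: how much of the geometry of a Banach space is seen by its $k$-set contractions?

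For neighbouring classes of mappings the answer is classical. Kadec [16] proved that all separable infinite-dimensional Banach spaces are homeomorphic, and Toruńczyk [22] extended this to infinite-dimensional spaces of equal density. Uniform homeomorphisms are rigid. They distinguish the spaces $\ell_p$ from one another [7], and they retain asymptotic invariants such as the convex Szlenk index [14].

Since $k$-set contractions satisfy an asymptotic Lipschitz condition at every scale, one might expect rigidity for them too. Familiar homeomorphisms do fail this condition. The Mazur map from the sphere of $\ell_1$ to that of $\ell_2$ sends the set $\{(1-t)e_1+te_n\mid n\ge2\}$, of measure $2t$, to a set of measure $\sqrt{2t}$. The earlier work known to us on the nonlinear geometry of measures of noncompactness concerns mappings within a single space, especially retractions of the ball onto the sphere ([4], [10]).

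We show that for separable spaces there is no such rigidity. Our main result (Theorem 4.5) gives an absolute constant $C$ and, for any separable infinite-dimensional real Banach spaces $E$ and $F$, a homogeneous homeomorphism $J\colon E\to F$ such that
$$\|J(x)\|=\|x\|,\qquad C^{-1}\alpha(A)\le\alpha(J(A))\le C\alpha(A)$$
for all $x$ and all bounded $A$. This mapping replaces the identity when $k<1/C$. We also prove an extension theorem with no loss in $k$ for separable closed domains (Theorem 3.2). It shows that every separable closed convex subset of a Banach space is a retract under a $1$-set contraction. Section 5 shows that $C\ge\sqrt2$ and that the main result cannot be extended to all densities. Section 6 contains the applications.

Theorems 3.2 and 3.5 and Corollary 3.6 are counterparts of the theorems of Dugundji [11], Michael [19] and Bartle–Graves [6]. The covering behind Lemma 3.1 is standard for separable spaces (compare [1], [23]). Describing a vector through the sizes of its tails goes back to Bernstein and Kadec (see [17]). The reduction to spaces with a basis follows the scheme of Bessaga and Pełczyński [8], and the partition argument in Proposition 5.2 is modelled on Pelant and Rödl [20]. To our knowledge, the estimates of the measure of noncompactness, and the constructions over all scales which produce them, are new.

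## 2. Preliminaries

All Banach spaces are real. We denote by $S_E$ the unit sphere of $E$ and by $\operatorname{co}A$ the convex hull of $A$. Products carry the maximum norm, and $c_0(E)$ is the space of null sequences in $E$ with the supremum norm.

For a bounded subset $A$ of a metric space $(M,d)$, the number $\alpha(A)$ is the infimum of all $\varepsilon>0$ such that $A$ is a finite union of sets of diameter at most $\varepsilon$. We use the following elementary properties (see [2]).

(I) $\alpha(A\cup B)=\max\{\alpha(A),\alpha(B)\}$, and $\alpha(A)=0$ if and only if $A$ is totally bounded.

(II) If $\operatorname{dist}(x,A)\le\delta$ for all $x\in B$, then $\alpha(B)\le\alpha(A)+2\delta$.

(III) In a Banach space, $\alpha(A+B)\le\alpha(A)+\alpha(B)$, $\alpha(tA)=|t|\alpha(A)$ and $\alpha(\operatorname{co}A)=\alpha(A)$.

(IV) The measure of a bounded subset of a finite product is the largest of the measures of its projections.

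**Definition 2.1.** Let $k\ge0$. A continuous mapping $T$ between metric spaces is a *$k$-set contraction* if, for every bounded set $A$, the set $T(A)$ is bounded and $\alpha(T(A))\le k\alpha(A)$. A $1$-set contraction is *condensing* if $\alpha(T(A))<\alpha(A)$ whenever $\alpha(A)>0$.

A mapping $J$ between Banach spaces is *homogeneous* if $J(tx)=tJ(x)$ for all real $t$.

**Lemma 2.2.** *Let $E,F$ be Banach spaces and $g\colon S_E\to F$ an odd $k$-set contraction. Then $\hat g(x)=\|x\|g(x/\|x\|)$, $\hat g(0)=0$, defines a homogeneous $k$-set contraction on $E$.*

*Proof.* Let $K=\sup\|g\|<\infty$. Continuity and homogeneity are clear. Given a bounded set $A$ and $\eta>0$, split $A$ into the finitely many sets $A_m=\{x\in A\mid m\eta\le\|x\|<(m+1)\eta\}$. We have $\alpha(\hat g(A_0))\le2K\eta$.

For $m\ge1$ put $B=\{x/\|x\|\mid x\in A_m\}$. The set $m\eta B$ lies within $\eta$ of $A$, and $\hat g(A_m)$ lies within $K\eta$ of $m\eta\,g(B)$. Hence
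$$\alpha(\hat g(A_m))\le k(\alpha(A)+2\eta)+2K\eta .$$
Now use (I) and let $\eta\to0$. $\square$

We also need two classical facts about a separable infinite-dimensional Banach space $E$ (see [18]). It contains a closed infinite-dimensional subspace with a normalized Schauder basis whose partial sum projections have norm at most $2$. There is also a linear mapping $\ell_1\to E$ which carries the open unit ball onto the open unit ball.

## 3. Extensions and selections which are $k$-set contractions

Both theorems of this section use partitions of unity which are finite on every set of small measure.

**Lemma 3.1.** *Let $D$ be a non-empty subset of a metric space $M$, let $(a_i)_{i\ge1}$ be a dense sequence in $D$, and let $r>0$. On $U_r=\{x\in M\mid\operatorname{dist}(x,D)<r\}$ there is a continuous, locally finite partition of unity $(\varphi^r_i)_{i\ge1}$ such that:*

(a) *$\varphi_i^r(x)>0$ implies $d(x,a_i)<3r$;*

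(b) *if $A\subset U_r$ is bounded and $\alpha(A)<r$, then all but finitely many $\varphi^r_i$ vanish on $A$;*

(c) *$\varphi^r_1(x)=1$ if $d(x,a_1)\le2r$.*

*Proof.* Put
$$\theta_i(x)=\min\{1,\max\{0,3-d(x,a_i)/r\}\},\qquad \varphi_i^r=\theta_i\prod_{l<i}(1-\theta_l).$$
Then (a) and (c) hold, and $\sum_{i\le m}\varphi_i^r=1-\prod_{i\le m}(1-\theta_i)$. A subset of $U_r$ of diameter less than $r$ lies within $2r$ of some $a_m$. On this subset $\theta_m=1$, so the first $m$ functions have sum $1$ and the others vanish. The remaining assertions follow. $\square$

**Theorem 3.2.** *Let $D$ be a non-empty separable closed subset of a metric space $M$, let $F$ be a Banach space, and let $T\colon D\to F$ be a $k$-set contraction. Then $T$ extends to a $k$-set contraction $\tilde T\colon M\to\operatorname{co}T(D)$. If $T$ is condensing, then so is $\tilde T$.*

*Proof.* After a translation we may suppose that $0\in T(D)$. With the notation of Lemma 3.1, define
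$$T_r(x)=\sum_i\varphi_i^r(x)T(a_i),\qquad x\in U_r .$$
Let $A\subset U_r$ be bounded. By (b), $\alpha(T_r(A))=0$ if $r>\alpha(A)$. By (a), (II) and (III), we always have $\alpha(T_r(A))\le k(\alpha(A)+6r)$.

We remove the error $6r$ by averaging over many scales. For $n\ge1$ put
$$V_n=\frac1{n+13}\sum_{j=n+1}^{2n}T_{2^{-j}}\qquad\text{on }U_{4^{-n}}.$$
The values of $V_n$ lie in $\operatorname{co}T(D)$. For a bounded set $A\subset U_{4^{-n}}$, only the terms with $2^{-j}\le\alpha(A)$ contribute to $\alpha(V_n(A))$, and these numbers $2^{-j}$ have sum at most $2\alpha(A)$. Therefore
$$\alpha(V_n(A))\le\frac{n+12}{n+13}\,k\,\alpha(A).\tag{3.1}$$

Let $(w_n)_{n\ge0}$ be a continuous partition of unity on $(0,\infty)$ such that $w_0$ has support in $(4^{-2},\infty)$ and $w_n$ has support in $(4^{-n-2},4^{-n})$ for $n\ge1$. Write $\delta(x)=\operatorname{dist}(x,D)$. Define $\tilde T=T$ on $D$ and
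$$\tilde T(x)=\sum_{n\ge1}w_n(\delta(x))V_n(x),\qquad x\notin D.$$
This mapping takes values in $\operatorname{co}T(D)$ and is continuous outside $D$.

Let $N\ge1$. If $0<\delta(x)<4^{-N-2}$, only indices $n>N$ occur in the sum. Then $\tilde T(x)$ is a non-negative combination of values $T(a_i)$ with $d(x,a_i)\le2^{-N}$, and the sum of the coefficients lies between $N/(N+13)$ and $1$. Since $T$ is continuous, $\tilde T$ is continuous at the points of $D$.

Now let $A\subset M$ be non-empty and bounded, and put
$$D_N=\{a\in D\mid\operatorname{dist}(a,A)\le2^{-N}\}.$$
The part of $A$ where $\delta<4^{-N-2}$ is mapped into $\operatorname{co}(\{0\}\cup T(D_N))$. The rest is mapped into the convex hull of $0$ and the sets $V_n(A\cap U_{4^{-n}})$ with $n\le N+1$. Thus $\tilde T(A)$ is bounded, and (3.1) gives
$$\alpha(\tilde T(A))\le\max\Big\{\alpha(T(D_N)),\ \frac{N+13}{N+14}\,k\,\alpha(A)\Big\}.\tag{3.2}$$
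Since $\alpha(D_N)\le\alpha(A)+2^{1-N}$, letting $N\to\infty$ gives $\alpha(\tilde T(A))\le k\alpha(A)$.

Finally, let $T$ be condensing, and suppose that $\alpha(\tilde T(A))=\alpha(A)=\rho>0$. By (3.2) with $k=1$, we have $\alpha(T(D_N))\ge\rho$ for every $N$. A graph is $N$-colourable if all its finite subgraphs are [9]. Hence there is a finite set $G_N\subset D_N$ such that $T(G_N)$ is not a union of $N$ sets of diameter at most $(1-1/N)\rho$.

The set $G=\bigcup_NG_N$ satisfies $\alpha(T(G))\ge\rho$. Each $G\setminus D_N$ is finite, so $\alpha(G)\le\rho$. This is impossible for a condensing mapping. $\square$

Applying the theorem to the identity, we obtain the following result.

**Corollary 3.3.** *For every non-empty separable closed convex subset $\Omega$ of a Banach space $E$ there is a retraction of $E$ onto $\Omega$ which is a $1$-set contraction.*

When $\Omega$ has an interior point, the radial retraction is known to have this property. Corollary 3.3 also covers subspaces and cones with empty interior.

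**Definition 3.4.** Let $\lambda\ge0$. A set-valued mapping $\Phi$ from a metric space $M$ to a Banach space is *$\lambda$-Lipschitz* if for all $x,x'\in M$ and $y\in\Phi(x)$ there is $y'\in\Phi(x')$ with $\|y-y'\|\le\lambda d(x,x')$.

In the next theorem the values need not be compact or bounded.

**Theorem 3.5.** *Let $M$ be a separable metric space and $\Phi$ a $\lambda$-Lipschitz mapping on $M$ whose values are non-empty closed convex subsets of a Banach space. Let $a\in M$ and $b\in\Phi(a)$. Then there is a $36\lambda$-set contraction $s$ such that*
$$s(x)\in\Phi(x)\quad\text{and}\quad\|s(x)-b\|\le9\lambda\,d(x,a)\qquad\text{for all }x\in M.$$

*Proof.* Apply Lemma 3.1 with $D=M$, $a_1=a$ and $r=r_j=2^{-j}$, for every $j\in\mathbb Z$. Let $I_j$ be the set of sequences $\sigma=(i_l)_{l\le j}$ of positive integers with $i_l=1$ for all but finitely many $l$. For $\sigma\in I_j$ put
$$\psi_\sigma=\prod_{l\le j}\varphi^{r_l}_{i_l}.$$
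By (c), on a given bounded set we have $\varphi_1^{r_l}=1$ for all sufficiently negative $l$. Together with (b), this shows that $(\psi_\sigma)_{\sigma\in I_j}$ is a continuous, locally finite partition of unity. It also shows that only finitely many of its members are non-zero on a bounded set of measure less than $r_j$.

Let $\sigma'\in I_{j-1}$ be obtained from $\sigma\in I_j$ by deleting the last entry. Put $y_\sigma=b$ if all entries of $\sigma$ equal $1$. Every other sequence is reached from such a sequence by appending finitely many entries. So we can choose recursively $y_\sigma\in\Phi(a_{i_j})$ with
$$\|y_\sigma-y_{\sigma'}\|\le\lambda\,d(a_{i_j},a_{i_{j-1}}).$$
The mappings $s_j=\sum_{\sigma\in I_j}\psi_\sigma y_\sigma$ are continuous. By (a),
$$\|s_j-s_{j-1}\|\le\sum_{\sigma\in I_j}\psi_\sigma\|y_\sigma-y_{\sigma'}\|\le\lambda(3r_j+3r_{j-1})=9\lambda r_j .$$
Hence, as $j\to+\infty$, they converge uniformly to a continuous mapping $s$, and $\|s-s_j\|\le9\lambda r_j$. By (a) and convexity, $\operatorname{dist}(s_j(x),\Phi(x))\le3\lambda r_j$. Thus $s(x)\in\Phi(x)$.

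If $d(x,a)\le2r_j$, then $s_j(x)=b$. The infimum of these $r_j$ is at most $d(x,a)$, which gives the growth estimate. If $\alpha(A)<r_j$, then $s_j(A)$ lies in the convex hull of a finite set, so $\alpha(s(A))\le18\lambda r_j$. The infimum of these $r_j$ is at most $2\alpha(A)$, and the proof is complete. $\square$

**Corollary 3.6.** *Let $L\colon E\to F$ be a bounded linear surjection between Banach spaces, with $F$ separable. Suppose that each $y\in F$ has a preimage of norm at most $\lambda\|y\|$. Then $L$ has a homogeneous right inverse $s$ which is a $36\lambda$-set contraction and satisfies $\|s(y)\|\le9\lambda\|y\|$.*

*Proof.* Theorem 3.5, applied to $\Phi(y)=L^{-1}(y)$ with $a=0$ and $b=0$, gives a right inverse $s_0$ with both estimates. The odd mapping $y\mapsto(s_0(y)-s_0(-y))/2$ is also a right inverse with both estimates. Restrict it to $S_F$ and apply Lemma 2.2. $\square$

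## 4. Homeomorphisms of separable Banach spaces and the measure of noncompactness

**Definition 4.1.** A homogeneous bijection $J\colon E\to F$ between Banach spaces is a *$c$-equivalence* if $J$ and $J^{-1}$ are $c$-set contractions and $c^{-1}\|x\|\le\|J(x)\|\le c\|x\|$ for all $x\in E$. We write $E\sim F$ if such a mapping exists for some $c$.

The composition of a $c$-equivalence and a $c'$-equivalence is a $cc'$-equivalence. By (IV), the product of two $c$-equivalences is a $c$-equivalence.

**Lemma 4.2.** *Let $E,F$ be Banach spaces with $F$ separable, and let $L\colon E\to F$ be a linear mapping which carries the open unit ball onto the open unit ball. Then there is a $73$-equivalence of $E$ onto $\ker L\times F$.*

*Proof.* Take $s$ from Corollary 3.6 with $\lambda=2$. The mapping $x\mapsto(x-s(Lx),Lx)$ has the inverse $(z,y)\mapsto z+s(y)$. The estimates follow from (III) and (IV). $\square$

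**Lemma 4.3.** *If $J\colon E\to F$ is a $c$-equivalence, then $(x_i)\mapsto(J(x_i))$ is a $2c$-equivalence of $c_0(E)$ onto $c_0(F)$.*

*Proof.* The norm estimates for $J$ control the tails, so this mapping is a homogeneous homeomorphism with the required norm estimates. For a bounded set $A\subset c_0(E)$ with coordinate projections $A_i$, put
$$\sigma(A)=\sup_i\alpha(A_i),\qquad\tau(A)=\lim_{n\to\infty}\ \sup_{x\in A}\ \sup_{i>n}\|x_i\| .$$
We claim that
$$\max\{\sigma(A),\tau(A)\}\le\alpha(A)\le\max\{\sigma(A),2\tau(A)\}.$$
The projections are nonexpansive, so $\sigma(A)\le\alpha(A)$. If $A$ is a finite union of sets of diameter at most $\varepsilon$, comparison with one point of each set gives $\tau(A)\le\varepsilon$. The upper bound follows from (IV) and the identification $c_0(E)=E^n\times c_0(E)$.

The same inequalities hold in $c_0(F)$. Our mapping and its inverse increase each of $\sigma$ and $\tau$ by a factor of at most $c$, and the lemma follows. $\square$

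The central step is the case of a space with a basis.

**Proposition 4.4.** *Let $Y$ be an infinite-dimensional Banach space with a normalized basis $(e_n)$ whose partial sum projections have norm at most $2$. Then there is a $56$-equivalence of $Y$ onto $\ell_1$.*

*Proof.* We identify vectors with their coefficient sequences. We shall cut each unit vector where its tails have norm $4^{-j}$, and rescale the pieces.

*Step 1: tails.* For real $t\ge0$ define the *tail* $R_tx$ by
$$(R_tx)_n=x_n\cdot\operatorname{length}\big([t,\infty)\cap[n-1,n]\big).$$
For an integer $m$, the operator $R_m$ deletes the first $m$ coordinates. The vector $R_tx$ is jointly continuous in $(t,x)$ and tends to $0$ as $t\to\infty$. We give $Y$ the norm
$$|x|=\sup_{m=0,1,2,\dots}\|R_mx\|+\sum_{n\ge1}2^{-n}|x_n| .$$
Then $\|x\|\le|x|\le7\|x\|$. Until the last line of the proof, $S_Y$ and $\alpha$ refer to this norm.

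The new norm has the following property:
$$\text{if }t<t',\text{ then either }R_{t'}x=R_tx\ \text{ or }\ |R_{t'}x|<|R_tx|.\tag{4.1}$$
Indeed, for $m\le t<t'\le m+1$ the vector $R_{t'}x$ is a convex combination of $R_tx$ and $R_{m+1}R_tx$. So the first summand of $|R_tx|$ is non-increasing in $t$. The second summand decreases strictly whenever the vector changes. The norm of $\ell_1$ also satisfies (4.1).

For a bounded subset $A$ of either space, let $\tau(A)$ be the limit, as $m\to\infty$, of the supremum of the norms of $R_mx$ over $x\in A$. Each $R_m$ is nonexpansive and $I-R_m$ has finite rank. As in Lemma 4.3, and by (II), we obtain
$$\tau(A)\le\alpha(A)\le2\tau(A).\tag{4.2}$$

*Step 2: cutting a unit vector.* Call a sequence $(u_j)_{j\ge0}$ of non-zero finitely supported vectors a *chain* if $\max\operatorname{supp}u_j\le\min\operatorname{supp}u_{j+1}$ for all $j$, and no two members have coordinates of opposite signs at the same index. Multiplying the members by positive numbers gives another chain.

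If a chain has the sum $x$, then each remainder $\sum_{i\ge j}u_i$ is a tail of $x$. To see this for $j\ge1$, let $m=\max\operatorname{supp}u_{j-1}$. The remainder vanishes before the index $m$ and agrees with $x$ after it, and its $m$-th coordinate lies between $0$ and $x_m$.

Let $x\in S_Y$. By continuity and (4.1), for each $j\ge0$ exactly one vector $z_j(x)$ is a tail of $x$ of norm $4^{-j}$. Write $z_j(x)=R_{t_j}x$, where $0=t_0<t_1<\cdots$, and put
$$u_j(x)=z_j(x)-z_{j+1}(x).$$
The $n$-th coordinate of $u_j(x)$ is $x_n$ times the length of $[t_j,t_{j+1}]\cap[n-1,n]$. So $(u_j(x))$ is a chain with sum $x$.

For integers $m,j\ge0$ we have
$$|R_mx|\le4^{-j}\iff\operatorname{supp}u_i(x)\subset\{1,\dots,m\}\ \text{ for all }i<j.\tag{4.3}$$
Indeed, the right side says that $R_mx=R_mz_j(x)$, which implies the left side. If the right side fails, then $m<t_j$ and $R_mx\ne z_j(x)$, so $|R_mx|>4^{-j}$ by (4.1).

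Each $z_j$ is continuous on $S_Y$. To prove this, let $x^\nu\to x$ and choose an integer $m$ with $|R_mx|<4^{-j}$. For large $\nu$ we have $z_j(x^\nu)=R_{t^\nu}x^\nu$ with $t^\nu\in[0,m]$. Along any subsequence on which $t^\nu$ converges, these vectors converge to a tail of $x$ of norm $4^{-j}$, which is $z_j(x)$. Hence $z_j(x^\nu)\to z_j(x)$. It follows that $u_j$ is continuous, and by (4.3) it takes values locally in a fixed finite-dimensional space.

This step also applies in $\ell_1$, where we use the same notation. There $\|u_j(y)\|_1=3\cdot4^{-j-1}$ for every unit vector $y$.

*Step 3: the mapping.* For $x\in S_Y$ define
$$h(x)=\sum_{j\ge0}3\cdot4^{-j-1}\,\frac{u_j(x)}{\|u_j(x)\|_1}\in\ell_1 .\tag{4.4}$$
The terms are continuous and odd, and the series converges uniformly. So $h$ is continuous and odd. The terms form a chain whose $j$-th remainder has $\ell_1$-norm $4^{-j}$. By Step 2, $h(x)$ is a unit vector and $u_j(h(x))$ is the $j$-th term of (4.4).

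In particular, $u_j(h(x))$ and $u_j(x)$ have the same support. By (4.3) in the two spaces, $|R_mx|\le4^{-j}$ if and only if $\|R_mh(x)\|_1\le4^{-j}$. Both numbers lie in $[0,1]$, so
$$\tfrac14|R_mx|\le\|R_mh(x)\|_1\le4|R_mx| .$$
Now (4.2) gives
$$\tfrac18\alpha(A)\le\alpha(h(A))\le8\alpha(A),\qquad A\subset S_Y.\tag{4.5}$$

*Step 4: $h$ is a bijection onto $S_{\ell_1}$.* Fix $y\in S_{\ell_1}$ and put $v_j=u_j(y)/|u_j(y)|\in S_Y$. Let $\rho=4^{-j}$, and let $z\in Y$ satisfy $|z|\le\rho/4$. The convex function $t\mapsto|z+tv_j|$ takes the value $\rho$ at exactly one point $\theta>0$, and $\theta\le5\rho/4$. Put
$$G_j(z)=z+\theta v_j .$$
Let $z'$ be another such vector, with parameter $\theta'$, and suppose that $\theta'\ge\theta$. The mean slope of the convex function on $[0,\theta]$ is at least $3/5$. Therefore
$$\rho+\tfrac35(\theta'-\theta)\le|z+\theta'v_j|\le\rho+|z-z'| .$$
It follows that $\theta'-\theta\le\frac53|z-z'|$, and hence
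$$|G_j(z)-G_j(z')|\le\tfrac83|z-z'| .\tag{4.6}$$

Consider the sequences $(z_j)_{j\ge0}$ in $Y$ with $|z_j|\le4^{-j}$, under the complete metric $\sup_j4^j|z_j-z_j'|$. By (4.6), the mapping
$$(z_j)_{j\ge0}\mapsto(G_j(z_{j+1}))_{j\ge0}$$
is a contraction of this space with constant $2/3$. So it has exactly one fixed point $(z_j)$.

The differences $z_j-z_{j+1}$ are positive multiples of $u_j(y)$, so they form a chain with sum $x=z_0\in S_Y$. Its remainders $z_j$ are tails of $x$ of norm $4^{-j}$. Thus $z_j=z_j(x)$ and $h(x)=y$.

Conversely, if $h(x')=y$, then each $u_j(x')$ is a positive multiple of $u_j(y)$. So $(z_j(x'))$ is a fixed point, and $x'=x$.

*Step 5: conclusion.* If $h(x^\nu)\to h(x)$, then $(x^\nu)$ is relatively compact by (4.5), and its only cluster point is $x$. Thus $h^{-1}$ is continuous. By Lemma 2.2, applied to $h$ and $h^{-1}$, the homogeneous extension of $h$ is an $8$-equivalence of $(Y,|\cdot|)$ onto $\ell_1$. For the original norm of $Y$ it is a $56$-equivalence. $\square$

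We can now prove the main result.

**Theorem 4.5.** *There is an absolute constant $C$ with the following property. For any separable infinite-dimensional real Banach spaces $E$ and $F$ there is a homogeneous homeomorphism $J$ of $E$ onto $F$ such that $\|J(x)\|=\|x\|$ for all $x\in E$ and*
$$C^{-1}\alpha(A)\le\alpha(J(A))\le C\alpha(A)\qquad\text{for all bounded }A\subset E.$$

*Proof.* By Proposition 4.4, $c_0\sim\ell_1$. Choose a closed subspace $Y\subset E$ which satisfies the hypothesis of that proposition, and let $W=E/Y$. Lemma 4.2 gives $E\sim Y\times W\sim c_0\times W$. Since $c_0$ is isometric to $c_0\times c_0$,
$$E\sim c_0\times c_0\times W\sim c_0\times E.\tag{4.7}$$

Next represent $E$ as a quotient of $\ell_1$, with kernel $Z$. Lemma 4.2 gives $c_0\sim\ell_1\sim E\times Z$. The space $c_0$ is isometric to $c_0(c_0)$, and $c_0(E\times Z)$ is isometric to $E\times c_0(E\times Z)$. So Lemma 4.3 gives
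$$c_0\sim c_0(E\times Z)\sim E\times c_0(E\times Z)\sim E\times c_0.\tag{4.8}$$

By (4.7) and (4.8), $E\sim c_0$. In the same way $F\sim c_0$. We have used a fixed number of steps, each with a numerical constant. Hence there is a $c$-equivalence $J_0\colon E\to F$ with $c$ independent of $E$ and $F$.

Put $J(0)=0$ and
$$J(x)=\frac{\|x\|}{\|J_0(x)\|}J_0(x),\qquad x\ne0 .$$
This mapping is continuous, homogeneous and norm-preserving. Its inverse is obtained from $J_0^{-1}$ by the same formula. For bounded $A$ we have $J(A)\subset c\operatorname{co}(\{0\}\cup J_0(A))$, so $J$ is a $c^2$-set contraction. The same holds for $J^{-1}$, and we take $C=c^2$. $\square$

## 5. The constant and the separability assumption

We show first that some distortion is unavoidable: the constant in Theorem 4.5 satisfies $C\ge\sqrt2$. In this section we consider mappings $J$, not necessarily continuous, which are bounded on bounded sets and satisfy
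$$a\,\alpha(A)\le\alpha(J(A))\le b\,\alpha(A)\qquad\text{for all bounded }A,\tag{5.1}$$
where $0<a\le b$.

**Proposition 5.1.** *If $J\colon c_0\to\ell_1$ satisfies* (5.1)*, then $b\ge2a$.*

*Proof.* Let $B=\{e_i-e_j\mid i<j\}\subset c_0$. Two distinct points of $B$ have distance $2$ if they are of the form $e_i-e_j$ and $e_j-e_l$, and distance $1$ otherwise. By Ramsey's theorem, one class of any finite partition of $B$ contains a pair of the first kind. So $\alpha(B)=2$. No three points of $B$ have all mutual distances equal to $2$. Hence, again by Ramsey's theorem, every infinite subset of $B$ contains an infinite set of diameter $1$.

By (4.2), the number $\tau=\tau(J(B))$ is at least $a$. Fix $0<\varepsilon<\tau/3$, and choose $m_1$ with $\|R_{m_1}y\|_1\le\tau+\varepsilon$ for all $y\in J(B)$. Then choose inductively $y_i\in J(B)$ and integers $m_{i+1}>m_i$ such that
$$\|R_{m_i}y_i\|_1\ge\tau-\varepsilon,\qquad\|R_{m_{i+1}}y_i\|_1\le\varepsilon .$$
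Let $i<l$. On the coordinates in $(m_1,m_l]$, the vector $y_i$ has norm at least $\tau-2\varepsilon$, while $y_l$ has norm at most $2\varepsilon$. Beyond $m_l$, the vector $y_l$ has norm at least $\tau-\varepsilon$, while $y_i$ has norm at most $\varepsilon$. Thus $\|y_i-y_l\|_1\ge2\tau-6\varepsilon>0$.

Infinitely many $y_i$ have preimages in a single subset of $B$ of diameter $1$. Therefore $2a-6\varepsilon\le b$, and we let $\varepsilon\to0$. $\square$

For an infinite set $\Gamma$, the spaces $\ell_2(\Gamma)$ and $c_0(\Gamma)$ have the same density and are homeomorphic [22]. For large $\Gamma$ the measure of noncompactness distinguishes them. Recall that $\beth_0=\aleph_0$, $\beth_{n+1}=2^{\beth_n}$ and $\beth_\omega=\sup_n\beth_n$. We use the Erdős–Rado theorem [12]: if $|\Gamma|>\beth_n$ and the $(n+1)$-element subsets of $\Gamma$ are coloured with finitely many colours, then some uncountable subset of $\Gamma$ has all its $(n+1)$-element subsets of one colour.

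**Proposition 5.2.** *If $|\Gamma|\ge\beth_\omega$, then no mapping $J\colon\ell_2(\Gamma)\to c_0(\Gamma)$ satisfies* (5.1)*.*

*Proof.* Suppose that $J$ does, and choose $n$ with $a\sqrt{2n}>8b$. For an $n$-element set $P\subset\Gamma$, let $x_P$ be its indicator function and put
$$G(P)=\{\gamma\in\Gamma\mid|J(x_P)(\gamma)|>4b\}.$$
This is a finite set.

Consider a family of sets $P$ with $n-1$ elements in common. The corresponding vectors $x_P$ form a set of diameter at most $\sqrt2$. Its image is therefore a finite union of sets of diameter less than $2b$. If $y$ is a point of one of these sets, then $G(P)\subset\{\gamma\mid|y(\gamma)|>2b\}$ whenever $J(x_P)$ belongs to that set. Hence $G$ takes only finitely many values on the family.

Well-order $\Gamma$. Colour $Q=\{\gamma_0<\dots<\gamma_n\}$ by the set of those $i\in\{1,\dots,n\}$ for which
$$G(Q\setminus\{\gamma_{i-1}\})=G(Q\setminus\{\gamma_i\}).$$
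There is a set $\Lambda\subset\Gamma$ of order type $\omega_1$ on which the colour is constant. For each $i$ there are infinitely many $n$-element subsets of $\Lambda$ which differ only in their $i$-th element. Two of them have the same value of $G$, so $i$ belongs to the constant colour.

Thus, within $\Lambda$, the value $G(P)$ does not change when one element of $P$ is moved without passing the others. Moving the elements in increasing order, we can bring any $P$ to the first $n$ elements of $\Lambda$. So $G$ is constant on the $n$-element subsets of $\Lambda$.

Let $A=\{x_P\mid P\subset\Lambda,\ |P|=n\}$. Then $J(A)$ lies within $4b$ of a bounded finite-dimensional set, so $\alpha(J(A))\le8b$. An infinite family of disjoint sets $P$ shows that $\alpha(A)\ge\sqrt{2n}$. This contradicts (5.1) and the choice of $n$. $\square$

## 6. $(0,k)$-epi mappings and variational inequalities on unbounded sets

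Let $E,F$ be Banach spaces, $U\subset E$ a bounded open set and $p\in F$.

**Definition 6.1** ([21])**.** A continuous mapping $f\colon\overline U\to F$ with $p\notin f(\partial U)$ is *$(p,k)$-epi* if the equation $f(x)-p=h(x)$ is solvable in $U$ for every $k$-set contraction $h\colon\overline U\to F$ which vanishes on $\partial U$.

The normalization property [21] states that the inclusion $\overline U\to E$ is $(p,k)$-epi when $p\in U$ and $k<1$. Theorem 4.5 supplies such a property between different spaces. It also reduces to $\ell_2$ the study of mappings which are $(0,k)$-epi for some $k>0$.

**Theorem 6.2.** *Let $E,F$ be separable and infinite-dimensional, and let $J\colon E\to F$, $J_1\colon E\to\ell_2$ and $J_2\colon F\to\ell_2$ be as in Theorem 4.5.*

(a) *The restriction of $J$ to $\overline U$ is $(p,k)$-epi for all $p\in J(U)$ and $k<1/C$.*

(b) *Let $f\colon\overline U\to F$ be continuous. If one of the mappings $f$ and $J_2fJ_1^{-1}\colon\overline{J_1(U)}\to\ell_2$ is $(0,k)$-epi, then the other is $(0,k/C^2)$-epi.*

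*Proof.* These homeomorphisms preserve boundedness, closures and boundaries, and they vanish only at $0$.

For (a), let $h$ be as in Definition 6.1. Then $hJ^{-1}$ is a $Ck$-set contraction which vanishes on $\partial J(U)$. The normalization property gives $y\in J(U)$ with $y-p=h(J^{-1}(y))$, and $x=J^{-1}(y)$ is the required solution.

For (b), suppose that $f$ is $(0,k)$-epi. Let $h\colon\overline{J_1(U)}\to\ell_2$ be a $k/C^2$-set contraction which vanishes on the boundary. Then $J_2^{-1}hJ_1$ is a $k$-set contraction which vanishes on $\partial U$, so it agrees with $f$ at some $x\in U$. Hence $J_2fJ_1^{-1}$ and $h$ agree at $J_1(x)$. The converse is symmetric. $\square$

Now let $H$ be a Hilbert space and $\Omega\subset H$ an unbounded closed convex set, with metric projection $P_\Omega$ and normal cones $N_\Omega(y)$. The alternative of Isac and Cojocaru [15, Theorem 4.2] reads as follows. If $T_1\colon H\to H$ is a $k$-set contraction with $k<1$, then either some $y_*\in\Omega$ satisfies
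$$\langle y-y_*,\,y_*-T_1(y_*)\rangle\ge0\qquad\text{for all }y\in\Omega,\tag{6.1}$$
or there are $y_r\in H$ and $\mu_r>1$, for $r>0$, with $\|y_r\|\to\infty$ as $r\to\infty$ and
$$\mu_ry_r\in\Omega,\qquad T_1(y_r)-\mu_ry_r\in N_\Omega(\mu_ry_r).\tag{6.2}$$

We carry this alternative over to problems whose unknown lies in a separable Banach space $E$ and whose data may have noncompact values. Given mappings $g,T\colon E\to H$ and a set-valued mapping $\Phi$ from $E$ to $H$, consider the problem
$$\text{(VI)}:\begin{cases}\text{find }x\in E\text{ and }w\in T(x)+\Phi(x)\text{ such that}\\ g(x)\in\Omega\text{ and }\langle y-g(x),\,g(x)-w\rangle\ge0\text{ for all }y\in\Omega.\end{cases}$$

**Definition 6.3.** A family $\{x_r\}_{r>0}\subset E$ is *exceptional* for (VI) if $\|x_r\|\to\infty$ as $r\to\infty$ and, for each $r$, there are $\mu_r>1$ and $w_r\in T(x_r)+\Phi(x_r)$ such that $\mu_rg(x_r)\in\Omega$ and $w_r-\mu_rg(x_r)\in N_\Omega(\mu_rg(x_r))$.

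**Theorem 6.4.** *Let $E$ and $H$ be separable and infinite-dimensional. Suppose that one of the following holds:*

(a) *$g$ is a homeomorphism as in Theorem 4.5, and $c=C$;*

(b) *$g$ is a bounded linear surjection under which each $y\in H$ has a preimage of norm at most $\lambda_0\|y\|$, and $c=36\lambda_0$.*

*Let $T$ be a $k$-set contraction, let $\Phi$ be $\lambda$-Lipschitz with non-empty closed convex values, and suppose that $c(k+36\lambda)<1$. Then* (VI) *has a solution or an exceptional family. If in addition $\limsup_{\|x\|\to\infty}\|T(x)\|/\|x\|\le k$, then* (VI) *has a solution.*

*Proof.* By Theorem 4.5 or Corollary 3.6, $g$ has a right inverse $s$ which is a $c$-set contraction with $\|s(y)\|\le c\|y\|$. By Theorem 3.5, $\Phi$ has a selection $v$ which is a $36\lambda$-set contraction with $\|v(x)\|\le\|v(0)\|+9\lambda\|x\|$. Then $T_1=(T+v)\circ s$ is a $c(k+36\lambda)$-set contraction of $H$, and the alternative above applies.

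In case (6.1), the pair $x=s(y_*)$, $w=T_1(y_*)$ solves (VI). In case (6.2), put $x_r=s(y_r)$ and $w_r=T_1(y_r)$. Since $g(x_r)=y_r$ and $g$ is bounded on bounded sets, $\|x_r\|\to\infty$. So $\{x_r\}$ is exceptional.

Under the additional hypothesis there are $q<1$ and $K\ge0$ with $\|T_1(y)\|\le q\|y\|+K$ on $H$. Relation (6.2) means that $\mu_ry_r=P_\Omega(T_1(y_r))$. It would give
$$\|y_r\|\le\|P_\Omega(0)\|+q\|y_r\|+K,$$
which is impossible for large $r$. Hence (6.1) holds. $\square$

**Comments.** Up to an absolute constant, the topology, the norm and the measure of noncompactness together do not distinguish one separable infinite-dimensional Banach space from another. Our constant $C$ is large, and we have not tried to reduce it. By Proposition 5.1 it cannot be brought down to $1$, so the change of variables in Section 6 need not preserve the threshold $k=1$. We do not know whether the distortion can be made arbitrarily close to $1$ for the Hausdorff measure of noncompactness. We also do not know the least density at which Theorem 4.5 fails, or whether separability is needed in Theorem 3.2.

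## References

[1] I. Aharoni, *Every separable metric space is Lipschitz equivalent to a subset of $c_0^+$*, Israel J. Math. **19** (1974), 284–291.

[2] R. R. Akhmerov, M. I. Kamenskii, A. S. Potapov, A. E. Rodkina and B. N. Sadovskii, *Measures of Noncompactness and Condensing Operators*, Birkhäuser, Basel, 1992.

[3] J. Appell, E. De Pascale and A. Vignoli, *Nonlinear Spectral Theory*, de Gruyter, Berlin, 2004.

[4] J. Appell, N. A. Erzakova, S. Falcon Santana and M. Väth, *On some Banach space constants arising in nonlinear fixed point and eigenvalue theory*, Fixed Point Theory Appl. (2004), no. 4, 317–336.

[5] J. Appell, M. Väth and A. Vignoli, *$\mathcal F$-epi maps*, Topol. Methods Nonlinear Anal. **18** (2001), 373–393.

[6] R. G. Bartle and L. M. Graves, *Mappings between function spaces*, Trans. Amer. Math. Soc. **72** (1952), 400–413.

[7] Y. Benyamini and J. Lindenstrauss, *Geometric Nonlinear Functional Analysis*, vol. 1, Amer. Math. Soc., Providence, 2000.

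[8] C. Bessaga and A. Pełczyński, *Selected Topics in Infinite-Dimensional Topology*, PWN, Warszawa, 1975.

[9] N. G. de Bruijn and P. Erdős, *A colour problem for infinite graphs and a problem in the theory of relations*, Indag. Math. **13** (1951), 369–373.

[10] D. Caponetti, A. Trombetta and G. Trombetta, *Optimal retraction problem for proper $k$-ball-contractive mappings in $C^m[0,1]$*, Topol. Methods Nonlinear Anal. **53** (2019), 111–125.

[11] J. Dugundji, *An extension of Tietze's theorem*, Pacific J. Math. **1** (1951), 353–367.

[12] P. Erdős and R. Rado, *A partition calculus in set theory*, Bull. Amer. Math. Soc. **62** (1956), 427–489.

[13] M. Furi, M. Martelli and A. Vignoli, *On the solvability of nonlinear operator equations in normed spaces*, Ann. Mat. Pura Appl. **124** (1980), 321–343.

[14] G. Godefroy, N. J. Kalton and G. Lancien, *Szlenk indices and uniform homeomorphisms*, Trans. Amer. Math. Soc. **353** (2001), 3895–3918.

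[15] G. Isac and M. G. Cojocaru, *Functions without exceptional family of elements and the solvability of variational inequalities on unbounded sets*, Topol. Methods Nonlinear Anal. **20** (2002), 375–391.

[16] M. I. Kadec, *Proof of the topological equivalence of all separable infinite-dimensional Banach spaces*, Funct. Anal. Appl. **1** (1967), 53–62.

[17] V. L. Klee and R. G. Long, *On a method of mapping due to Kadeč and Bernstein*, Arch. Math. **8** (1957), 280–285.

[18] J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces I*, Springer, Berlin, 1977.

[19] E. Michael, *Continuous selections I*, Ann. of Math. (2) **63** (1956), 361–382.

[20] J. Pelant and V. Rödl, *On coverings of infinite-dimensional metric spaces*, Discrete Math. **108** (1992), 75–81.

[21] E. U. Tarafdar and H. B. Thompson, *On the solvability of nonlinear noncompact operator equations*, J. Austral. Math. Soc. Ser. A **43** (1987), 103–126.

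[22] H. Toruńczyk, *Characterizing Hilbert space topology*, Fund. Math. **111** (1981), 247–262.

[23] G. Vidossich, *Uniform spaces of countable type*, Proc. Amer. Math. Soc. **25** (1970), 551–553.
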